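# Private Gradient Methods Overfit on Smooth Losses: Tight Population Rates for DP SGD, DP RMSprop and DP Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the standard differentially private (DP) gradient methods find stationary points of a smooth non-convex population loss. Suppose DP SGD runs for $t$ steps on $n$ samples in dimension $p$, with step size $\eta$ and noise level $\sigma$. We show that its worst-case population gradient norm is, up to logarithmic factors,
$$
\min\Big\{1,\ \frac1{\sqrt{\eta t}}+\sigma\sqrt{\eta p}+\min\Big\{\frac{\sqrt t}{n\sigma},\sqrt{\frac pn}\Big\}\Big\}.
$$
The result covers full batches and, under a mild condition, minibatches. It also holds for DP RMSprop and DP Adam. The lower bound holds at all iterates of a single run, so early stopping cannot avoid it. In particular, the rate $p^{1/4}/\sqrt n$ stated for these methods by Zhou, Chen, Hong, Wu and Banerjee is false. At a constant privacy level, their tuning does no better than uniform convergence, and the best tuning gives $\min\{\sqrt{p/n},(\sqrt p/n)^{1/3}\}$. The proof constructs a bounded smooth loss on which the noisy iterates learn the sampling fluctuations and then store them in an error-correcting code.

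## 1 Introduction

Given $n$ independent samples $\mathbf z_1,\dots,\mathbf z_n$ from an unknown distribution $\mathcal P$, we want a point of $\mathbb R^p$ at which the *population loss*
$$
f(\mathbf w)=\mathbb E_{\mathbf z\sim\mathcal P}[\ell(\mathbf w,\mathbf z)]
$$
has a small gradient. The loss $\ell$ is smooth but need not be convex, and the algorithm must be $(\epsilon,\delta)$-differentially private [2].

In practice, one adds Gaussian noise to gradients of the *empirical loss* $\hat f(\mathbf w)=\frac1n\sum_i\ell(\mathbf w,\mathbf z_i)$ and passes them to SGD or Adam [3]. This makes $\|\nabla\hat f\|$ as small as $\tilde O(p^{1/4}/\sqrt{n\epsilon})$ [4]. Passing to $\|\nabla f\|$ by uniform convergence adds a term $\sqrt{p/n}$ [5, 6].

Zhou, Chen, Hong, Wu and Banerjee [1] asked whether the privacy noise itself removes that term. Their Theorem 3 states that DP GD, DP RMSprop and DP Adam attain $\tilde O(p^{1/4}/\sqrt{n\epsilon})$ on the population. Its proof uses a concentration bound that requires $\epsilon\le\sigma/13$, which their parameters do not satisfy at constant $\epsilon$. This leaves open how these methods actually generalize. The known lower bound for private algorithms, of order $1/\sqrt n+\sqrt p/(n\epsilon)$ [7], is consistent with the stated rate.

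We answer the question up to logarithmic factors. Define
$$
\mathrm{opt}(t)=\frac1{\sqrt{\eta t}}+\sigma\sqrt{\eta p},\qquad
\mathrm{gen}(t)=\min\Big\{1,\frac{\sqrt t}{n\sigma},\sqrt{\frac pn}\Big\},\qquad
\mathcal R(t)=\min\{1,\mathrm{opt}(t)+\mathrm{gen}(t)\}. \tag{1}
$$
On every instance, a random iterate among the first $T$ has population gradient $\tilde O(\mathcal R(T))$ (Theorem 2). Our main result is the converse. There is one instance on which, with high probability, *every* iterate satisfies $\|\nabla f(\mathbf w_t)\|=\tilde\Omega(\mathcal R(t))$ (Theorem 3). This has three consequences.

- **Private training can overfit almost completely.** With the tuning of [1], $\epsilon=1$ and $p=n$, the empirical gradient is $\tilde O(n^{-1/4})$, while the population gradient can be $1/\mathrm{polylog}(n)$.
- **Retuning does not restore the stated rate.** The best rate of these methods is
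$$
\frac{p^{1/4}}{\sqrt{n\epsilon}}+\min\Big\{\sqrt{\frac pn},\Big(\frac{\sqrt p}n\Big)^{1/3}\Big\}.
$$
So noise does improve on uniform convergence, as [1] anticipated, but only for $p\gg\sqrt n$.
- **Smoothness does not improve the stability bound for Langevin dynamics.** The bound $O(\sqrt t/(n\sigma))$ on the gap between test and training loss [12] is attained by smooth losses, in the regime described in Theorem 4.

The main difficulty is that smoothness appears to prevent overfitting. To overfit by $\sqrt{d/n}$, the iterate must record about $d$ bits of the sample. A bounded loss moves the iterate only a short distance, so for large $d$ each bit has a tiny amplitude, and a smooth loss can barely react to it. We make the dynamics run the encoder of an error-correcting code, with one coordinate per gate. After encoding, different records lie far apart, and a smooth loss can read each bit at full strength. The encoder has linear size and tolerates the injected noise, which makes the bound tight in both $p$ and $\sigma$.

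Section 2 discusses earlier work and Section 3 fixes notation. Section 4 describes the algorithms and the upper bounds. Section 5 gives the lower bound and its consequences, and Section 6 concludes. The Appendix contains the proofs.

## 2 Related work

**Private non-convex optimization:** Noisy gradient descent is analyzed in [4, 5] and its adaptive variants in [1]. Arora et al. [7] record the population bound of [1] with an additional term that grows with $p$ and $\epsilon$. They obtain $\tilde O(n^{-1/3}+p^{1/4}/\sqrt{n\epsilon})$ with a variance-reduced algorithm. Lowy, Ullman and Wright [8] obtain further improvements in low dimension. Those results concern other algorithms and do not determine the rate of DP SGD.

**Adaptive data analysis and stability:** Privacy implies generalization for bounded queries [9, 10]. Mou et al. [12] bound the loss gap of Langevin dynamics through stability, and Lei [13] relates stability to the generalization of gradients. Our Theorem 1 follows this line. Our lower bound uses the familiar attack that aggregates the signs of empirical fluctuations [9, 11]. Here a fixed smooth loss must carry out the attack, with no analyst.

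**Lower bounds for gradient methods:** Drori and Shamir [14] prove lower bounds on the optimization error of SGD. Gradient descent can overfit on non-smooth convex losses [15, 16, 17], and we borrow from that work the idea of recording the sample in the iterate. Livni [18] uses gradient descent to simulate an adaptive analyst. Abbe and Sandon [19] and Abbe et al. [20] emulate circuits by gradient descent, with polynomial overhead. Our emulation must keep the range, Lipschitz constant and smoothness below one and lose only logarithmic factors in time, dimension and noise tolerance. We use the codes of Spielman [21].

## 3 Preliminaries

**Notations:** We write $S=(\mathbf z_1,\dots,\mathbf z_n)$ and $\hat{\mathbf g}_t=\nabla\hat f(\mathbf w_t)$. The norm is Euclidean and $w^j$ is the $j$-th coordinate of $\mathbf w$. Squares, roots, minima and quotients of vectors act coordinatewise. We set
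$$
\mu_t=\frac{\sqrt t}{n\sigma},\qquad \zeta=\sigma\sqrt\eta,\qquad \mathcal R(0)=1 .
$$
The letters $c,C$ denote positive constants that may change between occurrences. Tildes hide powers of $\ln(2npT/\zeta)$ and $\ln(1/\delta)$.

**Definition 1** (Differential privacy [2]). An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P\{\mathcal M(S)\in\mathcal Y\}\le e^\epsilon\,\mathbb P\{\mathcal M(S')\in\mathcal Y\}+\delta$ for all events $\mathcal Y$ and all $S,S'$ that differ in one entry.

An *instance* is a pair $(\ell,\mathcal P)$ satisfying the following two assumptions. They imply the assumptions of [1] with $G=L=1$ and $\ell^\star=0$.

**Assumption 1.** For all $\mathbf w$ and $\mathbf z$, we have $0\le\ell(\mathbf w,\mathbf z)\le1$ and $\|\nabla\ell(\mathbf w,\mathbf z)\|\le1$.

**Assumption 2.** For every $\mathbf z$, the map $\nabla\ell(\cdot,\mathbf z)$ is $1$-Lipschitz.

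## 4 Private Gradient Methods

We study the three methods of [1], and we also allow minibatches.

> **Algorithm 1.** Start from $\mathbf w_0=\mathbf m_{-1}=0$. For $t=0,\dots,T-1$:
>
> 1. Independently of the past, draw a uniform set $I_t\subseteq[n]$ of size $B$ and an independent $\mathbf b_t\sim\mathcal N(0,\sigma^2\mathbf I_p)$.
> 2. Set $\tilde{\mathbf g}_t=\frac1B\sum_{i\in I_t}\nabla\ell(\mathbf w_t,\mathbf z_i)+\mathbf b_t$.
> 3. Set $\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)\tilde{\mathbf g}_t$ and $\mathbf v_t=\min\{\lambda,\ (1-\beta_2)\sum_{k\le t}\beta_2^{t-k}\tilde{\mathbf g}_k^2\}$.
> 4. Set $\mathbf w_{t+1}=\mathbf w_t-\eta\nu\,\mathbf m_t/(\sqrt{\mathbf v_t}+\nu)$.

| Method | Parameters | Step size |
|---|---|---|
| DP SGD (DP GD if $B=n$) | $\beta_1=\lambda=0$ | any $\eta\in(0,1]$ |
| DP RMSprop | $\beta_1=0$, $\lambda>0$ | fixed $\eta\le1/2$ |
| DP Adam | $0<\beta_1<1$, $\lambda>0$ | fixed $\eta\le(1-\beta_1)/2$ |

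For DP SGD, all our constants are absolute. For the two adaptive methods we follow [1] and treat $\eta,\beta_1,\lambda$ and $\nu>0$ as fixed, so constants may depend on them. Their step size is our $\eta\nu$. The parameter $\beta_2\in(0,1)$ is arbitrary.

**Definition 2.** A tuning is *admissible* if $0<\eta p\sigma^2\le1$, and either $B=n$ or
$$
B\ge\max\{1/\sigma,\ 1/(p\sigma^2)\}. \tag{2}
$$

The first condition excludes only tunings with $\mathcal R\equiv1$. Condition (2) says that the noise multiplier $B\sigma$ is at least one and that the sampling noise does not exceed the privacy noise. Its second part follows from its first when $B\le p$.

For $\epsilon\le1$ and $\delta\le1/2$, the usual privacy calibration [1, 3] is
$$
\sigma^2\ge c_2\,\frac{T\ln(1/\delta)}{n^2\epsilon^2},\qquad\text{that is,}\qquad \mu_T\le\bar\epsilon:=\frac{\epsilon}{\sqrt{c_2\ln(1/\delta)}}, \tag{3}
$$
where $c_2$ is an absolute constant. Our theorems do not assume (3). It enters only the corollaries.

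### 4.1 Generalization of the gradient

**Theorem 1.** For every instance, every admissible tuning and every $t\le T$,
$$
\mathbb E\|\nabla\hat f(\mathbf w_t)-\nabla f(\mathbf w_t)\|^2\le C\Big(\frac1n+\min\Big\{\mu_t^2,\ \frac{p\ln(2nT)}n\Big\}\Big).
$$

The term $\mu_t^2$ does not depend on the dimension. Applying a scalar transfer theorem to each coordinate, as in [1], would multiply it by $p$.

### 4.2 Upper bound on the population gradient

**Theorem 2.** Let $R$ be uniform on $\{1,\dots,T\}$. For every instance and every admissible tuning, each of the three methods satisfies
$$
\mathbb E\|\nabla\hat f(\mathbf w_R)\|^2\le C\,\mathrm{opt}(T)^2,\qquad
\mathbb E\|\nabla f(\mathbf w_R)\|^2\le C\ln(2nT)\,\mathcal R(T)^2 .
$$

The bound has three sources: incomplete descent, the injected noise, and overfitting. They cannot all be made small, because
$$
\frac1{\sqrt{\eta t}}\cdot\sigma\sqrt{\eta p}\cdot\mu_t=\frac{\sqrt p}n . \tag{4}
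$$
We show next that the algorithms really face this trade-off.

## 5 Matching Lower Bounds

**Theorem 3** (Main result). There is a constant $C_0$ with the following property. Fix one of the three methods and an admissible tuning. Put $\Lambda=C_0\ln(2npT/\zeta)$ and suppose $\min\{n,p\}\ge\Lambda^{42}$. Then there is an instance on $\mathbb R^p$ such that, with probability at least $1-1/n$,
$$
\|\nabla f(\mathbf w_t)\|\ge\Lambda^{-50}\,\mathcal R(t)\qquad\text{for all } t=0,1,\dots,T .
$$

We have not optimized the powers of $\Lambda$. Theorems 2 and 3 together show that the worst-case value of $\mathbb E\|\nabla f(\mathbf w_R)\|$ is $\tilde\Theta(\mathcal R(T))$.

In the central part of the instance, a sample is a uniform pair $(j,y)\in[d]\times\{\pm1\}$, so the labels are pure noise. The run passes through three stages.

1. Coordinate $j$ starts at an unstable equilibrium. It falls to the side favored by the training labels in cell $j$, unless those labels are nearly balanced.
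2. Further coordinates act as logic gates and encode the resulting signs $\hat x_1,\dots,\hat x_d$.
3. The loss decodes $\hat x_j$ and pushes one last coordinate in the direction $y\hat x_j$.

The push averages to about $\sqrt{d/n}$ on the sample and to zero on the population. The last coordinate therefore settles away from its population equilibrium. By time $t$ the signs can be learned for $d$ up to about $n\mu_t^2$, and the dimension allows $d$ up to about $p$. This produces $\mathrm{gen}(t)$.

**Corollary 1** (The tuning of [1]). Take $B=n$, a fixed step size, $T=\lceil n\epsilon/\sqrt{p\ln(1/\delta)}\rceil$ and equality in (3). Under the hypotheses of Theorem 3, the worst-case value of $\mathbb E\|\nabla f(\mathbf w_R)\|$ is
$$
\tilde\Theta\Big(\min\Big\{1,\ \frac{p^{1/4}}{\sqrt{n\epsilon}}+\min\Big\{\epsilon,\sqrt{\frac pn}\Big\}\Big\}\Big).
$$
The lower bound holds for all $t\in[T/2,T]$ with probability at least $1-1/n$.

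The hypotheses hold for large $n$ when $\epsilon=1$, $\delta=n^{-2}$ and $p=\lceil n^a\rceil$ with $0<a<2$. Hence Theorem 3 of [1] fails by a polynomial factor for each of its three algorithms.

**Corollary 2** (The best tuning). Let
$$
\mathcal R^\star=\min\Big\{1,\ \frac{p^{1/4}}{\sqrt{n\epsilon}}+\min\Big\{\sqrt{\frac pn},\Big(\frac{\sqrt p}n\Big)^{1/3}\Big\}\Big\}.
$$

1. Each method has a full-batch tuning satisfying (3) for which $\mathbb E\|\nabla f(\mathbf w_R)\|=\tilde O(\mathcal R^\star)$ on every instance.
2. For every tuning satisfying (3) and the hypotheses of Theorem 3, some instance has $\min_{t\le T}\|\nabla f(\mathbf w_t)\|=\tilde\Omega(\mathcal R^\star)$ with probability at least $1-1/n$.

Part 2 applies even if the output iterate is chosen with unlimited validation data. At constant $\epsilon$, it shows that these methods are polynomially worse than the algorithm of [7] whenever $p=n^a$ with $1/3<a<2$. For $p=n$ the two rates are $n^{-1/6}$ and $n^{-1/4}$. It also shows that, for $p\ge\sqrt n$, raising $\epsilon$ beyond $(\sqrt p/n)^{1/3}$ does not improve their worst-case rate.

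The same construction separates test loss from training loss.

**Theorem 4.** Under the hypotheses of Theorem 3, let $t\le T$ satisfy $\mathrm{opt}(t)\le\Lambda^{-36}\mathrm{gen}(t)$. Then some instance has $f(\mathbf w_t)-\hat f(\mathbf w_t)\ge\Lambda^{-50}\mathrm{gen}(t)$ with probability at least $1-1/n$.

When $\mathrm{gen}(t)=\mu_t$, this matches the upper bound of [12] up to logarithmic factors.

## 6 Conclusion

We found the worst-case population rate of DP SGD, DP RMSprop and DP Adam on smooth non-convex losses. These methods can overfit as much as privacy and uniform convergence together permit, and smoothness gives no further protection.

Our lower bounds concern these methods, and they do not determine the minimax rate over all private algorithms. We have also not treated time-varying step sizes or noise levels, or Adam with $\nu\to0$.

## A Proofs for Section 4

### A.1 Proof of Theorem 1

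Put $X_i=\nabla\ell(\mathbf w_t,\mathbf z_i)-\nabla f(\mathbf w_t)$, so that $\|X_i\|\le2$. Let $\Gamma^2=\mathbb E\|\frac1n\sum_iX_i\|^2$.

*The bound in terms of $\mu_t$.* We may assume $t\ge1$ and $\mu_t\le1$. Then $B\sigma\ge1$, also when $B=n$.

Fix $i$ and let $\mathbb P$ be the law of $(S,\tilde{\mathbf g}_0,\dots,\tilde{\mathbf g}_{t-1})$. Let $\mathbb Q$ be the law for a run that ignores $\mathbf z_i$. If $B<n$, that run draws its batches from $[n]\setminus\{i\}$. If $B=n$, it replaces the gradient of $\mathbf z_i$ by zero.

For $B<n$, a uniform batch can be generated by drawing a batch from $[n]\setminus\{i\}$, marking a uniform member, and replacing that member by $i$ with probability $q=B/n$. Condition on $S$, the past, the drawn batch and the mark. The next noisy gradient then has a Gaussian density $\phi$ under $\mathbb Q$ and density $(1-q)\phi+q\phi'$ under $\mathbb P$, where $\phi'$ is $\phi$ shifted by at most $2/B$. The same holds for $B=n$, with $q=1$. Therefore
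$$
\chi^2\big(\phi\,\|\,(1-q)\phi+q\phi'\big)\le q^2\int(\phi-\phi')^2\Big(\frac1\phi+\frac1{\phi'}\Big)\le2q^2\big(e^{4/(B\sigma)^2}-1\big)\le\frac C{n^2\sigma^2}.
$$
Joint convexity of $\chi^2$ removes the conditioning on the batch and the mark. Uniform bounds on $1+\chi^2$ multiply over the steps, so $\chi^2(\mathbb Q\|\mathbb P)\le e^{C\mu_t^2}-1\le C\mu_t^2$.

Let $Y_i=\frac1n\sum_{k\ne i}X_k$. Under $\mathbb Q$, the sample $\mathbf z_i$ is independent of $(\mathbf w_t,Y_i)$, so $\mathbb E_{\mathbb Q}\langle X_i,Y_i\rangle=0$. By Cauchy–Schwarz,
$$
\mathbb E_{\mathbb P}\langle X_i,Y_i\rangle\le\sqrt{\chi^2(\mathbb Q\|\mathbb P)\ \mathbb E_{\mathbb P}\langle X_i,Y_i\rangle^2}\le C\mu_t(\Gamma+2/n).
$$
Averaging over $i$ gives $\Gamma^2\le4/n+C\mu_t(\Gamma+2/n)$, and hence $\Gamma^2\le C(1/n+\mu_t^2)$.

*The bound in terms of $p$.* We have $\mathbb E\|\mathbf w_t\|\le\eta T(1+\sigma\sqrt p)\le2T$. Thus $\|\mathbf w_t\|\le2nT$ except with probability $1/n$. This ball has an $n^{-1/2}$-net of size at most $(Cn^{3/2}T)^p$. At each net point, McDiarmid's inequality gives
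$$
\mathbb P\{\|\nabla\hat f-\nabla f\|>n^{-1/2}+x\}\le e^{-nx^2/2}.
$$
A union bound and Assumption 2 give $\Gamma^2\le Cp\ln(2nT)/n$. ∎

### A.2 Proof of Theorem 2

Let $\boldsymbol\xi_t=\tilde{\mathbf g}_t-\hat{\mathbf g}_t$. It has conditional mean zero, and admissibility gives $\mathbb E\|\boldsymbol\xi_t\|^2\le2p\sigma^2$. All sums below are over $0\le t<T$.

For DP SGD, smoothness and $\eta\le1$ give
$$
\mathbb E\hat f(\mathbf w_{t+1})\le\mathbb E\hat f(\mathbf w_t)-\tfrac\eta2\,\mathbb E\|\hat{\mathbf g}_t\|^2+\eta^2p\sigma^2 .
$$
Hence $\frac1T\sum\mathbb E\|\hat{\mathbf g}_t\|^2\le2\,\mathrm{opt}(T)^2$.

For the adaptive methods we use the descent argument of [1]. Let $D_t=\mathrm{diag}(\nu/(\sqrt{\mathbf v_t}+\nu))$, whose entries lie in $[c,1]$. Write $\|\mathbf x\|_t^2=\langle\mathbf x,D_t\mathbf x\rangle$ and $\mathbf e_t=\mathbf m_t-\hat{\mathbf g}_t$. Smoothness and polarization give
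$$
\sum\|\hat{\mathbf g}_t\|_t^2\le\frac2\eta+\sum\|\mathbf e_t\|^2-(1-\eta)\sum\|\mathbf m_t\|_t^2 .
$$
With $\mathbf e_{-1}=\hat{\mathbf g}_{-1}=0$, we have $\mathbf e_t=\beta_1\mathbf e_{t-1}+\beta_1(\hat{\mathbf g}_{t-1}-\hat{\mathbf g}_t)+(1-\beta_1)\boldsymbol\xi_t$. Minkowski's inequality and Assumption 2 then give
$$
\sum\|\mathbf e_t\|^2\le\frac2{(1-\beta_1)^2}\Big(1+\eta^2\sum\|\mathbf m_t\|_t^2\Big)+2\sum\|\boldsymbol\xi_t\|^2 .
$$
Since $\eta\le(1-\beta_1)/2$, the total coefficient of $\sum\|\mathbf m_t\|_t^2$ is at most zero. As $\eta$ is fixed, we obtain $\frac1T\sum\mathbb E\|\hat{\mathbf g}_t\|^2\le C(1/T+p\sigma^2)\le C\,\mathrm{opt}(T)^2$.

Shifting the index range to $1,\dots,T$ adds at most $1/T$, which proves the first claim. The second follows from Theorem 1, the bound $\|\nabla f\|\le1$, and the inequality $\mathcal R(T)\ge n^{-1/2}$, which is a consequence of (4). ∎

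## B Proofs for Section 5

Put $\omega=\Lambda^{-6}$. The hypotheses of Theorem 3 give
$$
\min\{n,p\}\ge\omega^{-7},\qquad \zeta^2\le1/p\le\omega^7 .
$$
No constant $c$ or $C$ below depends on $C_0$. We choose $C_0$ last, so we may assume that $\Lambda$ exceeds any given constant multiple of $\ln(2npT/\zeta)$.

### B.1 The motion of one coordinate

To each coordinate $j$ used in the construction we attach an *energy* $E$, a *time scale* $\theta$ and a *noise level* $\sigma_*$, subject to
$$
E\le\omega,\qquad 1/\omega\le\theta\le\omega^2/(\eta\sigma_*^2). \tag{5}
$$
Define
$$
a=\sqrt{E\theta},\qquad g=\sqrt{E/\theta},\qquad h=\eta/\theta,\qquad \bar\sigma=\sigma_*\sqrt{\eta/E}.
$$
Then $g,h\le\omega$. The *rescaled coordinate* is $u=w^j/a$. A loss term $E\,V(u)$ has first derivative $gV'(u)$ and second derivative $V''(u)/\theta$ with respect to $w^j$.

We will split the noisy gradient as $\tilde g_k^j=-gF_k+\xi_k$. We call $F_k$ the *force*, and we put $N_k=-\eta\xi_k/a$. For DP SGD, $u_{k+1}=u_k+hF_k+N_k$ exactly. The next lemma shows that the adaptive methods nearly obey the same recursion. It is the only place where the update rule enters the lower bound.

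**Lemma 1.** Suppose that
$$
\Big|\sum_{k=s}^{t-1}\xi_k\Big|\le\Lambda\sigma_*\sqrt{t-s}\qquad(0\le s\le t\le T), \tag{6}
$$
and that $|F_k|\le\rho$ for all $k<t_1$, where $\rho$ is at most a constant. Then, for $s\le t\le t_1$,
$$
\Big|u_t-u_s-\sum_{k=s}^{t-1}(hF_k+N_k)\Big|\le C(\omega\rho+\bar\sigma\Lambda^{-2})\,(1+h(t-s)). \tag{7}
$$
Moreover, for any *tolerance* $\Delta\ge C\omega\rho+\Lambda\bar\sigma$,
$$
\Big|u_t-u_s-h\sum_{k=s}^{t-1}F_k\Big|\le\Delta\,(1+h(t-s)),\qquad h|F_k|\le\Delta\quad(k<t_1). \tag{8}
$$

*Proof:* For DP SGD the left side of (7) is zero. For the other methods, let $M=g\rho+\Lambda\sigma_*$, which bounds $|\tilde g_k^j|$ for $k<t_1$. Then $|m_k^j|\le M$ and $0\le1-\nu/(\sqrt{v_k^j}+\nu)\le M/\nu$. Also
$$
m_k^j=\tilde g_k^j-\frac{\beta_1}{1-\beta_1}(m_k^j-m_{k-1}^j).
$$
Summing the updates and telescoping the last term bounds the left side of (7) by $C\frac\eta a(M+(t-s)M^2)$. We have
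$$
\frac{\eta M}a=h\rho+\Lambda\bar\sigma\sqrt h,\qquad \frac{\eta M^2}a\le2h\Big(g\rho^2+\frac{\Lambda^2\sigma_*^2}g\Big).
$$
By (5), and since $\eta$ is fixed, $\sigma_*^2/g=\bar\sigma\sqrt{\eta\sigma_*^2\theta}/\eta\le C\bar\sigma\omega$. This proves (7).

Finally, (6) gives $|\sum_{k=s}^{t-1}N_k|\le\Lambda\bar\sigma\sqrt{h(t-s)}\le\frac12\Lambda\bar\sigma(1+h(t-s))$. Together with (7), this proves (8). ∎

A coordinate crosses an interval of positive force and does not fall back through it.

**Lemma 2.** Suppose (8) holds on the time interval $[t_0,t_1]$. Suppose $F_k\ge\varphi$ whenever $t_0\le k<t_1$ and $u_k\in[A,A']$, where $\varphi\ge2\Delta$ and $\min\{u_{t_0},A'\}\ge A+3\Delta$. Then
$$
u_t\ge\min\{A',\ u_{t_0}+\varphi h(t-t_0)/2\}-3\Delta\qquad(t_0\le t\le t_1).
$$

*Proof:* We use induction on $t$. The induction hypothesis gives $u_k\ge A$ for $t_0\le k<t$. If none of these $u_k$ exceeds $A'$, then (8) gives $u_t\ge u_{t_0}+(\varphi-\Delta)h(t-t_0)-\Delta$. Otherwise, let $s<t$ be the last time with $u_s>A'$. Then
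$$
u_t\ge A'-\Delta+\varphi h(t-s-1)-\Delta(1+h(t-s))\ge A'-3\Delta .\qquad∎
$$

The lemma also applies to the pair $(-u,-F)$.

### B.2 The instance

The loss is $1/2$ plus a sum of *blocks* on disjoint sets of coordinates. Unless stated otherwise, $\sigma_*=\sigma$. Fix smooth functions with compactly supported derivatives as follows.

- $\chi$ is odd, $\chi(x)=x$ on $[-5,5]$, $0\le\chi'\le1$ and $|\chi|\le6$.
- $\psi$ is nondecreasing, equal to $0$ on $(-\infty,3]$ and to $1$ on $[4,\infty)$.
- $P$ satisfies $P(x)=x^2/2$ on $[-5,5]$.

**Slope blocks.** For each $\theta=2^k/\omega\le\omega^2/\zeta^2$ with integer $k\ge0$, take one coordinate with time scale $\theta$, energy $\omega$ and loss $\omega\chi(u)$.

**Noise block.** Take $\lfloor p/2\rfloor$ coordinates, each with $E=\zeta^2$, $\theta=1/\omega$ and loss $\omega\zeta^2\cos u$. These coordinates have $\bar\sigma=1$.

**Memory blocks.** There is one memory block for each power of two $d$ with
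$$
\max\{\omega^{-1},\ \omega^{-6}\zeta^2pn\}\le d\le\omega\min\{n,p\}. \tag{9}
$$
For each such $d$, a sample contains an independent uniform pair $(j,y)\in[d]\times\{\pm1\}$.

Spielman [21] constructs binary codes of relative distance at least an absolute constant $\delta_0>0$, whose encoders are fan-in-two circuits of linear size and logarithmic depth. We pad the message by repeating bits if necessary. We replace large fan-outs by binary trees of copy gates and give each output its own copy gate. The resulting circuit on $\{\pm1\}^d$ has these properties:

- It has at most $Cd$ nodes and depth at most $C\ln^2d$.
- Each gate has one or two parents, and each node has at most two children.
- Its $d'\ge d$ outputs are distinct gates, and distinct inputs differ on at least $\delta_0d'$ outputs.

Write $\mathrm{val}_v(\mathbf x)$ for the value of node $v$ on input $\mathbf x$. Write $\mathrm{op}_v$ for the Boolean operation at gate $v$, and $\mathrm{pa}(v)$ for its set of parents.

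Let $\kappa=1/B$ if $B<n$, and $\kappa=0$ if $B=n$. Admissibility gives $\kappa\le\min\{\sigma,p\sigma^2\}$. Each node $v$ receives a coordinate $w^v$, with rescaled value $u_v$ and with
$$
E=\omega/d,\qquad \theta=\theta_d:=\omega^{-3}(1+\zeta^2dn+\eta n\kappa).
$$
Put $Z=\sqrt{d/n}$. One further coordinate $w^\circ$, the *probe*, has $E=\omega Z^2$, $\theta=1/\omega$ and $\sigma_*=\sigma\sqrt p$. Its rescaled value is $u_\circ=w^\circ/Z$.

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1-\delta_0/3]$ and $1$ on $[1,\infty)$. For the vector $\mathbf u$ of rescaled node coordinates, define
$$
G_v(\mathbf u)=\sum_{\mathbf s\in\{\pm1\}^{\mathrm{pa}(v)}}\mathrm{op}_v(\mathbf s)\prod_{i\in\mathrm{pa}(v)}\psi(s_iu_i),
$$
$$
U(\mathbf u)=\sum_{j=1}^dV_{\rm in}(u_j)+\sum_{\text{gates }v}\big[V_{\rm gate}(u_v)-2G_v(\mathbf u)\chi(u_v)\big],
$$
$$
A_{\mathbf x}(\mathbf u)=\frac1{d'}\sum_{\text{outputs }v}\psi(\mathrm{val}_v(\mathbf x)u_v),\qquad Q_j(\mathbf u)=\sum_{\mathbf x\in\{\pm1\}^d}x_j\,\Psi(A_{\mathbf x}(\mathbf u)).
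$$
The function $U$ implements the circuit, and $Q_j$ decodes bit $j$. The loss of the block on the sample $(j,y)$ is
$$
\frac\omega dU(\mathbf u)-\gamma\,y\,\chi(w^j)+\omega Z^2P(u_\circ)-\omega\big(7+\chi(w^\circ)\big)\,y\,Q_j(\mathbf u), \tag{10}
$$
where $\gamma=\Lambda^2\zeta\sqrt{dn/\theta_d}$. Note that $\gamma\le\Lambda^2\omega^{3/2}=\omega/\Lambda$.

For $\mathbf x\ne\mathbf x'$, the distance of the code gives $A_{\mathbf x}+A_{\mathbf x'}\le2-\delta_0$. So near any $\mathbf u$, at most one term of $Q_j$ is nonzero. It follows that
$$
|Q_j|\le1,\qquad \|\nabla_{\mathbf u}Q_j\|_\infty\le C/d,\qquad \|\nabla^2_{\mathbf u}Q_j\|_{\rm op}\le C/d. \tag{11}
$$

It remains to choose $V_{\rm in}$ and $V_{\rm gate}$. Call the force on a node that comes from its children's functions $G$ and from the last term of (10) the *reaction*. These terms depend on $u_v$ only through $\psi(\pm u_v)$, so the reaction vanishes unless $3<|u_v|<4$. By (11) and the bounded fan-out, its magnitude is at most $H-2$ for an absolute constant $H$, at every point and for every sample.

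Choose $V_{\rm in}$ and $V_{\rm gate}$ smooth and even, with compactly supported derivatives, such that:

| | on $[0,1]$ | on $[1,2]$ | on $[2,3]$ | on $[3,5]$ |
|---|---|---|---|---|
| $-V_{\rm in}'(x)$ | $=x$ | $\ge1$ | $\ge1$ | $\ge H$ |
| $-V_{\rm gate}'(x)$ | $\in[-1,0]$ | $=-1$ | $\ge-1$ | $\ge H$ |

**Lemma 3.** The construction fits in $\mathbb R^p$, satisfies Assumptions 1 and 2, and obeys (5). Outside the noise block, $\bar\sigma\le\omega^2$.

*Proof:* There are at most $\Lambda$ blocks. They use at most $p/2+\Lambda+C\omega p\le p$ coordinates.

Each block has value, gradient norm and Hessian norm at most $C\omega$. For the slope and noise blocks this is immediate from $\zeta^2p\le1$. For a memory block, $\nabla U$ has bounded entries, and $\nabla^2U$ has a bounded number of nonzero entries in each row, all bounded. Together with (11), the first and last terms of (10) therefore have gradient at most $C\sqrt{\omega/\theta_d}\le C\omega$ and Hessian at most $C/\theta_d\le C\omega$ in the node coordinates. Their mixed derivatives with the probe have norm at most $C\sqrt{\omega/\theta_d}$. All remaining terms and derivatives are at most $C\omega$. Since $C\Lambda\omega\le1/2$, both assumptions hold.

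Condition (5) is clear for the slope and noise blocks, and slope coordinates have $\bar\sigma^2=\zeta^2/\omega\le\omega^6$. For nodes, (9) and $\eta\kappa\le p\zeta^2$ give
$$
\zeta^2\theta_d\le\omega^{-3}(\zeta^2+2\zeta^4pn)\le\omega^{-3}\Big(\omega^7+\frac{2\omega^{12}d^2}{pn}\Big)\le\omega^2,\qquad \bar\sigma^2=\frac{\zeta^2d}\omega\le\omega^5 .
$$
For the probe, (9) gives $\zeta^2p\le\omega^6Z^2$. This implies (5) and $\bar\sigma^2\le\omega^5$. ∎

### B.3 The good event

Call an event *negligible* if its probability is at most $Ce^{-c\Lambda}$. Here and in B.4–B.5 we exclude at most $CpT^2$ negligible events. Their union has probability at most $1/n$ when $C_0$ is large.

**The sample.** Fix a memory block. Let $n_j$ be the number of samples in cell $j$, and let $\bar z_j=\frac1n\sum_iy_i\mathbf 1\{j_i=j\}$. Outside negligible events,
$$
n_j\le\frac{2n}d,\qquad |\bar z_j|\le\frac\Lambda{\sqrt{dn}},\qquad \frac Z3\le\sum_j|\bar z_j|\le2Z. \tag{12}
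$$
The first two bounds follow from the Chernoff and Hoeffding inequalities, since $n/d\ge1/\omega$. For the third, $\mathbb E\bar z_j^2=1/(dn)$ and $\mathbb E\bar z_j^4\le4/(dn)^2$. Hölder's inequality gives $Z/2\le\mathbb E\sum_j|\bar z_j|\le Z$. By McDiarmid's inequality, a deviation of $Z/6$ has probability at most $2e^{-d/72}$.

**The noise.** For input nodes and probes, let $-gF_k$ be the partial derivative of $\hat f$. Then $\xi_k$ is the Gaussian noise plus the sampling error. For every other coordinate, let $-gF_k$ be the partial derivative of the batch loss, so that $\xi_k$ is purely Gaussian.

Condition on a sample satisfying (12) and on the past. We claim that
$$
\mathbb E\,e^{x\xi_k}\le e^{Cx^2\sigma_*^2}\qquad\text{for }|x|\le1/\sigma_* .
$$
Only the sampling error for $B<n$ needs checking. By [22, Theorem 4], its moment generating function is at most the one for sampling with replacement.

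- For an input node, the error with replacement is a sum of centered independent terms bounded by $2\gamma/B\le2\sigma$. Its variance is at most $2\gamma^2/(dB)=2\Lambda^4\sigma^2\eta n\kappa/\theta_d\le2\sigma^2$.
- For a probe, the error is sub-Gaussian with variance proxy at most $1/B\le p\sigma^2$.

This proves the claim. Taking $x=\pm1/(\sigma_*\sqrt{t-s})$ and applying Markov's inequality shows that (6) holds for every coordinate, outside negligible events.

From now on we assume (6) and (12).

### B.4 The optimization terms

**Lemma 4.** Outside negligible events, $\|\nabla f(\mathbf w_t)\|\ge\omega^2\min\{1,\mathrm{opt}(t)\}$ for all $t\le T$.

*Proof:* Put $\tau=\eta t$. In a slope block $|F_k|\le1$, so (8) gives $|u_t|\le2$ as long as $\tau\le\theta$. During that time the partial derivative of $f$ equals $\sqrt{\omega/\theta}$.

In the noise block, let $K=\lceil1/h\rceil$ and suppose $\tau\ge2/\omega$, so that $t\ge K$. Since $|F_k|\le\omega$, (7) shows that each coordinate $u_t$ is within $C\Lambda^{-2}$ of
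$$
X=u_{t-K}+\sum_{k=t-K}^{t-1}N_k .
$$
Given the history before step $t-K$, these variables $X$ are independent Gaussians of variance $hK\ge1$. Hence $\mathbb E\sin^2X\ge(1-e^{-2})/2$. By Hoeffding's inequality, their average of $\sin^2X$ is at least $1/3$, except with probability $e^{-cp}$. The gradient of this block then has norm at least $c\,\omega^{3/2}\zeta\sqrt p$.

There are three cases.

- If $\tau<2/\omega$, use the slope block with $\theta=2/\omega$.
- If $2/\omega\le\tau\le\omega^2/(2\zeta^2)$, use the noise block and a slope block with $\theta\in[\tau,2\tau]$.
- If $\tau>\omega^2/(2\zeta^2)$, then $\tau^{-1/2}\le\sqrt2\,\zeta/\omega\le\zeta\sqrt p$, and the noise block suffices. ∎

### B.5 The overfitting term

**Lemma 5.** Fix a memory block. Outside negligible events, the following holds for all $t\le T$ with $\eta t\ge\Lambda^3\theta_d$:
$$
\hat Q_t:=\sum_j\bar z_jQ_j(\mathbf u_t)\ge\frac Z6,\qquad \frac{\partial f}{\partial w^\circ}(\mathbf w_t)\ge\frac{\omega Z}{13}.
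$$

*Proof:* We may assume $\eta T\ge\Lambda^3\theta_d$. In Steps 1–4, the symbols $a,g,h,\bar\sigma$ refer to the node coordinates.

The force on input node $j$ is $-V_{\rm in}'(u_j)+\alpha_j\chi'(w^j)$ plus the reaction, where
$$
\alpha_j=\gamma\bar z_j/g=\Lambda^2\bar\sigma\sqrt{dn}\,\bar z_j,\qquad |\alpha_j|\le\Lambda^3\bar\sigma .
$$
The force on the probe is $-P'(u_\circ)+\chi'(w^\circ)\hat Q_t/Z$, and $|\hat Q_t|\le2Z$ by (12). Thus all forces in the block are bounded by a constant. By Lemmas 1 and 3, the tolerance $\Delta=10^{-3}$ is valid throughout the run for every coordinate of the block. We use smaller tolerances while an input is near zero.

*Step 1: every input leaves the origin.* Fix an input node and drop the index $j$. Let $r_0=\Lambda^4\bar\sigma\le1/2$, and let $t(r)$ be the first time at which $|u_t|\ge r$.

By (5), $ar_0=\Lambda^4\zeta\sqrt{\theta_d}\le1$. So before time $t(r_0)$ we have $\chi'(w^j)=1$ and $F_k=u_k+\alpha$, and in particular $|F_k|\le2r_0$.

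Let $K$ be the least integer with $(1+h)^K\ge\Lambda^5$. Then $hK\le C\ln\Lambda$. Suppose $t(r_0)>s+K$, and define $\mathsf e_k$ by $u_{k+1}=u_k+hF_k+N_k+\mathsf e_k$. Solving this linear recursion gives
$$
(1+h)^{-K}(u_{s+K}+\alpha)=u_s+\alpha+\sum_{k=0}^{K-1}(1+h)^{-k-1}(N_{s+k}+\mathsf e_{s+k}).
$$
The left side has magnitude at most $2\bar\sigma/\Lambda$. By (7), every partial sum of $\mathsf e_s,\dots,\mathsf e_{s+K-1}$ has magnitude at most $C\bar\sigma\Lambda^{-2}\ln\Lambda\le\bar\sigma/\Lambda$. The weights are decreasing and lie in $[0,1]$, so Abel summation gives the same bound for the weighted sum. Hence
$$
\Big|u_s+\alpha+\sum_{k=0}^{K-1}(1+h)^{-k-1}N'_{s+k}\Big|\le\frac{3\bar\sigma}\Lambda, \tag{13}
$$
where $N'_k$ denotes $N_k$ with the factor $\chi'(w^j_k)$ in its sampling error replaced by $1$.

We bound the probability of (13) without conditioning on (6). Given the sample, the history before step $s$ and all batches, the quantity inside the absolute value is Gaussian with variance
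$$
h\bar\sigma^2\sum_{k=1}^K(1+h)^{-2k}\ge\bar\sigma^2/4 .
$$
So (13) has conditional probability at most $5/\Lambda\le1/2$. The event that it holds in each of the first $\lceil\Lambda\rceil$ windows of length $K$ is therefore negligible. Outside that event, $t(r_0)\le\Lambda^2/h$.

Let $\hat x_j$ be the sign of input $j$ at its time $t(r_0)$.

*Step 2: the signs correlate with the sample.* Suppose $\bar z_j\ge1/(12\sqrt{dn})$, so that $\alpha\ge\Lambda^2\bar\sigma/12$. Up to time $t(r_0)$, the tolerance $\Delta=2\Lambda\bar\sigma$ is valid, and the force is at least $\alpha/2$ on $[-\alpha/2,r_0]$. Lemma 2 gives $u_{t(r_0)}\ge-6\Lambda\bar\sigma>-r_0$, so $\hat x_j=1$. The case of negative $\bar z_j$ is symmetric. By (12),
$$
\sum_j\hat x_j\bar z_j\ge\frac Z3-\frac{2d}{12\sqrt{dn}}=\frac Z6. \tag{14}
$$

*Step 3: every input grows and keeps its sign.* By symmetry take $\hat x_j=1$. Let $r=2^ir_0\le1/2$, and suppose $u_{t(r)}\ge r$.

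Before time $t(2r)$ we have $|F_k-u_k|\le r/4$ and $|F_k|\le3r$, so the tolerance $\Delta=r/100$ is valid. Apply Lemma 2 from time $t(r)$, with $[A,A']=[r/2,3r]$ and $\varphi=r/4$. It shows that $u$ stays positive through time $t(2r)$, and that $t(2r)\le t(r)+10/h$.

Since $r_0\ge\zeta$, at most $\Lambda$ doublings bring $u$ to at least $1/2$. On $[1/4,5]$ the force is at least $1/8$, whatever the reaction. Lemma 2 with $\Delta=10^{-3}$ now shows that $u$ stays positive, and that it stays at or above $4$ after a further $80/h$ steps. Thus every input satisfies
$$
\hat x_ju_j\ge-2\ \text{ at all times},\qquad \hat x_ju_j\ge4\ \text{ at all times } t\ge2\Lambda^2/h .
$$

*Step 4: the gates compute the codeword.* Put $\tilde u_v=\mathrm{val}_v(\hat{\mathbf x})u_v$. We show by induction on the depth $D$ of $v$ that $\tilde u_v\ge-2$ at all times, and that $\tilde u_v\ge4$ from time $(2\Lambda^2+12D)/h$ on. Step 3 is the case $D=0$.

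Let $v$ be a gate. Its parents satisfy $\tilde u_i\ge-2$, so $\psi(-\tilde u_i)=0$. Hence $G_v=\mathrm{val}_v(\hat{\mathbf x})\,\pi$, where $\pi=\prod_{i\in\mathrm{pa}(v)}\psi(\tilde u_i)\in[0,1]$. Apart from the reaction, the force on $\tilde u_v$ is
$$
-V_{\rm gate}'(\tilde u_v)+2\pi\chi'(\tilde u_v).
$$
The total force is always at least $1$ on $[-2,-1]$. Lemma 2 therefore gives $\tilde u_v\ge-1.003$ at all times.

Once all parents stay at or above $4$, we have $\pi=1$, and the total force is at least $1$ on all of $[-2,5]$. By Lemma 2, $\tilde u_v\ge4$ after $12/h$ further steps. The bound on the reaction holds in every state, so the induction needs no information about the children of $v$.

The depth is at most $C\ln^2d\le\Lambda^2$. So from time $14\Lambda^2/h$ on, we have $A_{\hat{\mathbf x}}=1$ and $Q_j=\hat x_j$ for all $j$. By (14), $\hat Q_t\ge Z/6$.

*Step 5: the probe is displaced.* The force on the probe is at least $1$ on $[-4,-3]$ and at most $-1$ on $[3,4]$. Lemma 2 gives $|u_\circ|\le3.003$ at all times, so $\chi'(w^\circ)=1$ and $P'(u_\circ)=u_\circ$.

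Once $\hat Q_t\ge Z/6$, the force is at least $1/12$ on $[-4,1/12]$. The time scale of the probe is at most $\theta_d$. By Lemma 2, $u_\circ\ge1/13$ after at most $80/h$ further steps, and for the rest of the run. The total number of steps is less than $\Lambda^3/h$.

The terms of (10) that contain $y$ have population mean zero. Therefore $\partial f/\partial w^\circ=\omega Zu_\circ\ge\omega Z/13$. ∎

### B.6 Proofs of Theorems 3 and 4

*Proof of Theorem 3:* Exclude all the negligible events above and fix $t\le T$. Write $\tau=\eta t$ and $x=\mathrm{gen}(t)$.

If $\mathrm{opt}(t)>\omega^6x$, then Lemma 4 gives $\|\nabla f(\mathbf w_t)\|\ge\omega^8\mathcal R(t)/2$, which suffices. So suppose $\mathrm{opt}(t)\le\omega^6x$. Then
$$
\tau^{-1/2}\le\omega^6x,\qquad \zeta\sqrt p\le\omega^6x. \tag{15}
$$

We first check that $nx^2\ge\omega^{-7}$. If $x\ne\mu_t$, then $nx^2=\min\{n,p\}$ and this is our hypothesis. If $x=\mu_t$, then (4) and (15) give $1/n\le\omega^{12}x^3\le\omega^{12}x^2$.

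Let $d$ be the power of two in $(\omega^5nx^2/2,\ \omega^5nx^2]$. It satisfies $1/\omega\le d\le\omega\min\{n,p\}$. By (15), also $\omega^{-6}\zeta^2pn\le\omega^6nx^2\le d$. So (9) holds, and the instance has a memory block with this $d$.

Next we bound the three terms of $\theta_d$. Using (15), $x\le\mu_t$ and $\kappa\le\sigma$,
$$
1\le\omega^{12}\tau,\qquad \zeta^2dn\le\omega^5\zeta^2n^2\mu_t^2=\omega^5\tau,\qquad \eta n\kappa\le\frac{\eta\sqrt t}{\mu_t}\le\frac{\sqrt\tau}x\le\omega^6\tau .
$$
Hence $\Lambda^3\theta_d\le3\Lambda^3\omega^2\tau\le\tau$, and Lemma 5 applies. Since $\mathcal R(t)\le2x$,
$$
\|\nabla f(\mathbf w_t)\|\ge\frac{\omega Z}{13}\ge\frac{\omega^{7/2}x}{19}\ge\Lambda^{-50}\mathcal R(t).\qquad∎
$$

*Proof of Theorem 4:* The hypothesis is $\mathrm{opt}(t)\le\omega^6\mathrm{gen}(t)$. Keep only the memory block chosen in the preceding proof. By (10), (12) and Lemma 5,
$$
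f(\mathbf w_t)-\hat f(\mathbf w_t)=\omega\big(7+\chi(w_t^\circ)\big)\hat Q_t+\gamma\sum_j\bar z_j\chi(w_t^j)\ge\frac{\omega Z}6-12\gamma Z\ge\frac{\omega Z}7 .
$$
This is at least $\Lambda^{-50}\mathrm{gen}(t)$. ∎

### B.7 Proofs of the corollaries

*Proof of Corollary 1:* Here $\mu_T=\bar\epsilon$. Substituting $T$ and $\sigma$ into (1) shows that $\mathcal R(T)$ has the stated order. For $T/2\le t\le T$ we have $\mathcal R(t)\ge\mathcal R(T)/\sqrt2$. Apply Theorems 2 and 3. ∎

*Proof of Corollary 2:* For part 1, let $\mu=\bar\epsilon$ if $p\le\sqrt n$, and let $\mu=\min\{\bar\epsilon,(\sqrt p/n)^{1/3}\}$ otherwise. If $n\mu<2\sqrt p$, then $\mathcal R^\star=\tilde\Omega(1)$ and the claim follows from $\|\nabla f\|\le1$.

Otherwise take $B=n$, a fixed step size, $T=\lceil n\mu/\sqrt p\rceil$ and $\sigma=\sqrt T/(n\mu)$. This tuning is admissible and satisfies (3). It gives
$$
\mathcal R(T)\le C\Big(\frac{\sqrt p}{n\mu}\Big)^{1/2}+\min\Big\{\mu,\sqrt{\frac pn}\Big\}=\tilde O(\mathcal R^\star),
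$$
so Theorem 2 applies.

For part 2, let $1\le t\le T$. By (3), (4) and the AM–GM inequality,
$$
\mathrm{opt}(t)\ge\Big(\frac{\sqrt p}{n\bar\epsilon}\Big)^{1/2},\qquad \mathrm{opt}(t)+\mu_t\ge\Big(\frac{\sqrt p}n\Big)^{1/3}.
$$
Hence $\mathcal R(t)\ge c\,\mathcal R^\star$. This also holds for $t=0$, and Theorem 3 completes the proof. ∎
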